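# An Ellipsoidal Relevant Set Algorithm with a Near-Optimal Number of Decoding Passes

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to logarithmic factors, how many times a training corpus must be decoded when a linear structured model is trained around a black-box decoder. The governing quantity is the local dimension $k$, the dimension spanned by the candidates of a single sentence. A deterministic relevant set algorithm drives the BLEU loss below the optimal cost-sensitive margin objective plus $\epsilon$ in $\tilde O(k/\epsilon)$ passes. This count is independent of the number of features, sentences and candidates, and is only logarithmic in the regularization parameter. Each pass uses one weight vector and one ordinary 1-best output per sentence. Conversely, $\tilde\Omega(k/\epsilon)$ passes are necessary, even on separable data and with randomization, loss-augmented decoding, n-best lists and polynomially many weight vectors per pass. On separable data, a vote among several weight vectors reduces the factor $1/\epsilon$ to $\log(1/\epsilon)$.**

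***Index Terms*—Discriminative training, structured prediction, cutting plane methods, oracle complexity.**

## I. Introduction

A linearly scored translation model represents each candidate translation $z$ of a sentence $S_i$ by a feature vector $F(z)\in\mathbb R^M$. Given a weight vector $w$, the decoder searches a large finite set $V(S_i)$ and returns

$$\hat z_i(w)\in\arg\max_{z\in V(S_i)} w^TF(z). \tag{1}$$

Batch training methods such as those of [1], [2] alternate between two steps. In a *decoding pass*, all $N$ training sentences are decoded in parallel, with weights fixed before the pass begins. In a *training step*, new weights are computed from the outputs collected so far. Tillmann and Zhang [1] call the outputs collected for one sentence its *relevant set*. They train up to 35 million weights on 230,000 sentences in 30 passes.

Their convergence theorem leaves two gaps. First, it assumes a loss-augmented search, which they consider too expensive to run. They report that they could not prove a fast rate for ordinary decoder outputs. Second, it needs on the order of $1/(\lambda\epsilon)$ passes for accuracy $\epsilon$, where $\lambda$ is the regularization parameter, so it says little when regularization is weak. Classical cutting plane methods are logarithmic in $1/\lambda$, but their bounds are linear in $M$.

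This paper shows that neither $1/\lambda$ nor $M$ has to be paid. Only a small part of the feature space is active in the search space of any one sentence, and the dimension $k$ of that part controls the number of passes. We give a training step for which $O\big((k/\epsilon)\log\frac1{\lambda\epsilon}\big)$ ordinary passes yield the same BLEU guarantee as solving the problem of [1] to accuracy $\epsilon$. We then prove that no algorithm improves on $k/\epsilon$ by more than logarithmic factors. In these parameters, the simplest interface to the decoder is already near-optimal.

Section II fixes the training problem. Section III gives the algorithm and its analysis, and Section IV covers implementation and voting. Section V states the lower bound, which is proved in the Appendix. Earlier work is discussed in Section VI.

## II. Training Model

We use the formulation of [1]. Each candidate has a score $\mathrm{Bl}(z)\in[0,1]$, such as sentence-level BLEU. No other property of the metric is needed. The $K$ best candidates of $S_i$ form the truth set $V_K(S_i)$, which is given in advance. All other candidates are *alternatives*. The Costmargin objective is

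$$Q(w)=\frac1N\sum_{i=1}^N\Phi_i(w)+\lambda\|w\|^2,\qquad \Phi_i(w)=\frac1K\sum_{z\in V_K(S_i)}\ \max_{z'\in V(S_i)\setminus V_K(S_i)}\psi(w,z,z'), \tag{2}$$

where $\lambda>0$ and

$$\psi(w,z,z')=\big(\mathrm{Bl}(z)-\mathrm{Bl}(z')\big)\big(1-w^T(F(z)-F(z'))\big)_+^2 .$$

Computing the maximum in Eq. 2 is called *loss-augmented decoding*. Let $\hat w$ minimize $Q$, and put $Q^*=Q(\hat w)$. Since $Q(0)\le1$, we have $\lambda\|\hat w\|^2\le1$.

For an alternative $z'$ of $S_i$, define

$$\Delta_i(z')=\frac1K\sum_{z\in V_K(S_i)}\big(\mathrm{Bl}(z)-\mathrm{Bl}(z')\big),$$

$$g_i(z')=\frac2K\sum_{z\in V_K(S_i)}\big(\mathrm{Bl}(z)-\mathrm{Bl}(z')\big)\big(F(z)-F(z')\big).$$

For a truth, put $\Delta_i=0$. The regularized BLEU loss of the decoder is

$$E(w)=\frac1N\sum_{i=1}^N\Delta_i(\hat z_i(w))+\lambda\|w\|^2, \tag{3}$$

with any fixed rule for ties in Eq. 1.

*Lemma 1:* Every alternative $z'$ satisfies $\Delta_i(z')-w^Tg_i(z')\le\Phi_i(w)$ for all $w$. If $\hat z_i(w)$ is an alternative, then $w^Tg_i(\hat z_i(w))\le0$. Consequently $E(w)\le Q(w)$.

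*Proof:* The first claim follows from $(1-u)_+^2\ge1-2u$. The second holds because the decoder output scores at least as high as every truth. Together they give $\Delta_i(\hat z_i(w))\le\Phi_i(w)$. ∎

The inequality $E\le Q$ is the reason for minimizing $Q$. It shows that an $\epsilon$-accurate minimizer satisfies

$$E(w)\le Q^*+\epsilon. \tag{4}$$

We take Eq. 4 as the goal of training. Section V shows that it can be reached in exponentially fewer passes than an approximate minimizer of $Q$.

The *local dimension* $k_i$ of $S_i$ is the dimension of

$$\mathcal U_i=\mathrm{span}\{F(z)-F(z'):z,z'\in V(S_i)\}.$$

It is at most the number of features that can fire on $S_i$. Write $\bar k=\frac1N\sum_ik_i$, and let $R$ be a known bound on the norms of all these differences. The subspaces $\mathcal U_i$ need not be known.

## III. Ellipsoidal Relevant Set Method

All sentences share one weight vector $w$. In addition, each sentence has its own slack $\xi_i$ and its own ellipsoid, which measures how much room its relevant set leaves around the current solution. Put

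$$A=2+\frac{2R}{\sqrt\lambda},\qquad x_i=\Big(\sqrt\lambda\,w,\ \frac{\xi_i}{A}\Big),\qquad a_i(z')=\Big(\frac{g_i(z')}{\sqrt\lambda},\ A\Big).$$

These vectors lie in $\mathbb R^{M+1}$. They satisfy $a_i(z')^Tx_i=w^Tg_i(z')+\xi_i$ and $\|a_i(z')\|\le\sqrt2A$. For $\Sigma\succ0$, define

$$\mathrm{Ell}(x,\Sigma)=\{x+\Sigma^{1/2}u:\|u\|\le1\},$$

$$C(x,\Sigma)=\|x\|^2+\mathrm{tr}\,\Sigma-\ln\det\Sigma-(M+1).$$

The cost $C$ is nonnegative, and eigenvalues of $\Sigma$ equal to 1 contribute nothing to it. Given the relevant sets and a level $\tau$, the training step solves

$$\begin{aligned}
\min_{w,\xi,\Sigma}\quad&J=\frac1N\sum_iC(x_i,\Sigma_i)\\
\text{s.t.}\quad&a_i(z')^Tx_i-\|\Sigma_i^{1/2}a_i(z')\|\ge\Delta_i(z')\quad\text{for all } i \text{ and } z'\in V_{rel}(S_i),\\
&\xi_i\ge0,\qquad\frac1N\sum_i\xi_i+\lambda\|w\|^2\le\tau .
\end{aligned}\tag{5}$$

The first constraint says that $\mathrm{Ell}(x_i,\Sigma_i)$ lies in the half-space $\{x:a_i(z')^Tx\ge\Delta_i(z')\}$. The procedure is given in Table I.

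TABLE I
ELLIPSOIDAL RELEVANT SET METHOD

```
w_best ← 0; decode all sentences to obtain E(w_best)
V_rel(S_i) ← {} for all i
for each iteration ℓ = 1, ..., L
    Training Step:
        τ ← E(w_best) − ε/2
        if Eq. 5 is infeasible, return w_best
        find a feasible point of Eq. 5 within ε/48 of the optimum
        let w_ℓ be its weight vector
    Decoding Step:
        for each sentence S_i, in parallel
            decode S_i with w_ℓ
            if the output is an alternative, add it to V_rel(S_i)
        if E(w_ℓ) < E(w_best) then w_best ← w_ℓ
return w_best
```

The analysis must show that cuts made simultaneously in many sentences each contribute their own progress, although the sentences share $w$. The next lemma achieves this by placing the new center exactly at the midpoint. It can therefore be applied to all sentences at once.

*Lemma 2:* Given $\mathrm{Ell}(x,\Sigma)$ and $\mathrm{Ell}(x',\Sigma')$, let $\bar x=(x+x')/2$. There is $\bar\Sigma\succ0$ such that $\mathrm{Ell}(\bar x,\bar\Sigma)$ lies in the convex hull of the two ellipsoids and

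$$C(\bar x,\bar\Sigma)\le\frac{C(x,\Sigma)+C(x',\Sigma')}2-\ln(1.1)\cdot\mathbf 1\big[x\notin\mathrm{Ell}(x',\Sigma')\big].$$

*Proof:* Diagonalize $\Sigma$ and $\Sigma'$ simultaneously by congruence and rescale the axes. This gives an invertible $T$ and a diagonal $D$ with $\|D\|<1$ such that

$$\Sigma=T(I-D)^2T^T,\qquad\Sigma'=T(I+D)^2T^T.$$

Let $v=T^{-1}(x'-x)/2$. The map $y\mapsto T^{-1}(y-\bar x)$ sends the two ellipsoids to $\mathrm{Ell}(-v,(I-D)^2)$ and $\mathrm{Ell}(v,(I+D)^2)$. The support function $h$ of their convex hull satisfies

$$h(u)+v^Tu\ge\|(I-D)u\|,\qquad h(u)-v^Tu\ge\|(I+D)u\|.$$

Adding these gives $h(u)\ge\|u\|$. Multiplying them and using Cauchy–Schwarz gives $h(u)^2\ge u^T(I-D^2+vv^T)u$. Averaging the two bounds on $h(u)^2$ yields

$$h(u)^2\ge u^TZu,\qquad Z=(I-D^2)+\tfrac12(D^2+vv^T).$$

Hence $\bar\Sigma=TZT^T$ has the required containment.

For the quadratic part of the cost, note that

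$$\mathrm{tr}\,\bar\Sigma\le\mathrm{tr}\,TT^T+\tfrac12\|Tv\|^2\le\tfrac12(\mathrm{tr}\,\Sigma+\mathrm{tr}\,\Sigma')+\tfrac12\|Tv\|^2,$$

while $\|\bar x\|^2=\frac12(\|x\|^2+\|x'\|^2)-\|Tv\|^2$. So $\|\bar x\|^2+\mathrm{tr}\,\bar\Sigma$ is at most the corresponding average.

For the determinant, use $0\prec I-D^2\preceq I$ and the inequality $\det(I+X)\ge1+\mathrm{tr}\,X$ for $X\succeq0$:

$$\frac{\det\bar\Sigma}{\sqrt{\det\Sigma\det\Sigma'}}=\frac{\det Z}{\det(I-D^2)}\ge1+\tfrac12\big(\|D\|^2+\|v\|^2\big).$$

Finally, suppose $x\notin\mathrm{Ell}(x',\Sigma')$. Then $\|(I+D)^{-1}2v\|>1$, so $2\|v\|+\|D\|>1$. By Cauchy–Schwarz, $\|D\|^2+\|v\|^2>1/5$, and the ratio of determinants exceeds $1.1$. ∎

*Theorem 1:* Let $0<\epsilon\le1$ and

$$L\ge\frac{100(\bar k+1)}{\epsilon}\,\ln\frac{6\,(1+R/\sqrt\lambda)}{\epsilon}.$$

On every training set, the algorithm in Table I makes at most $L+1$ decoding passes and returns a weight vector with $E(w)\le Q^*+\epsilon$.

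*Proof:* Suppose that the output has $E(w)>Q^*+\epsilon$. Then every level used satisfies $\tau>Q^*+\epsilon/2$.

*The cost stays bounded.* Take $w=\hat w$ and

$$\xi_i=\frac\epsilon2+\max\Big(0,\ \max_{z'}\big[\Delta_i(z')-\hat w^Tg_i(z')\big]\Big),$$

where $z'$ ranges over all alternatives of $S_i$. By Lemma 1, $\xi_i\le\Phi_i(\hat w)+\epsilon/2$, so the level constraint holds. Also $\xi_i\le A$, so $\|x_i\|^2\le2$.

Let $r=\epsilon/(3A)$. Let $\Sigma_i$ equal $r^2I$ on $\mathcal U_i\times\mathbb R$ and $I$ on its orthogonal complement. Every $a_i(z')$ lies in $\mathcal U_i\times\mathbb R$, so $\|\Sigma_i^{1/2}a_i(z')\|\le\sqrt2Ar\le\epsilon/2$. This point is therefore feasible in every iteration, and the algorithm does not stop early. Its cost for sentence $i$ is at most $2+2(k_i+1)\ln(1/r)$. The value $J_\ell$ of the point found in iteration $\ell$ thus satisfies

$$0\le J_\ell\le3+2(\bar k+1)\ln(3A/\epsilon). \tag{6}$$

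*Each cut raises the cost.* Call sentence $i$ *cut* in iteration $\ell$ if $\Delta_i(\hat z_i(w_\ell))$ exceeds its slack $\xi_i$ in that iteration. Let $\beta_\ell$ be the fraction of sentences that are cut.

For a cut sentence, the output $z'$ is an alternative, and Lemma 1 gives $a_i(z')^Tx_i\le\xi_i<\Delta_i(z')$. Its center in iteration $\ell$ therefore lies outside its ellipsoid in iteration $\ell+1$.

The relevant sets only grow and $\tau$ never increases. So the points found in iterations $\ell$ and $\ell+1$ are both feasible for the program of iteration $\ell$. Average their weights and slacks, and choose the matrices by Lemma 2. The result is again feasible for that program, and hence

$$J_\ell-\frac\epsilon{48}\le\frac{J_\ell+J_{\ell+1}}2-\beta_\ell\ln1.1 .$$

Since $\ln1.1>1/12$, we obtain

$$\beta_\ell\le6(J_{\ell+1}-J_\ell)+\epsilon/4. \tag{7}$$

*Few cuts imply a smaller loss.* Let $b_\ell$ be the value of $E(w_{best})$ after iteration $\ell$, so that $0\le b_\ell\le b_0\le1$. A sentence that is not cut has loss at most $\xi_i$, and a cut sentence has loss at most 1. Therefore

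$$b_\ell\le E(w_\ell)\le\tau+\beta_\ell=b_{\ell-1}-\epsilon/2+\beta_\ell. \tag{8}$$

Summing Eqs. 7 and 8 over $\ell=1,\dots,L-1$ gives $(L-1)\epsilon/4\le1+6J_L$. By Eq. 6 and $\ln(3A/\epsilon)\ge\ln6$,

$$L\le\frac{77+48(\bar k+1)\ln(3A/\epsilon)}\epsilon<\frac{100(\bar k+1)}\epsilon\ln\frac{3A}\epsilon .$$

This contradicts the choice of $L$. ∎

## IV. Implementation and a Voted Variant

In the variables $w$, $\xi$ and $B_i=\Sigma_i^{1/2}$, Eq. 5 is a convex program with a quadratic and log-determinant objective and second-order cone constraints. No $M\times M$ matrix is required. The vector $w$ can be projected onto the span of the collected $g_i(z')$. Likewise, $\Sigma_i$ can be replaced by its compression to the span of the collected $a_i(z')$, extended by the identity. These changes preserve feasibility and, by Fischer's determinant inequality, do not increase $J$. In iteration $\ell$, sentence $i$ thus needs a matrix of order at most $\min(\ell,k_i+1)$.

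The proof of Theorem 1 is unchanged if all averages over sentences are taken with arbitrary positive weights that sum to one. This permits boosting [3].

*Corollary 1:* Let $K=1$, $k\ge1$, and $k_i\le k$ for all $i$. Suppose that some vector of norm at most $\Gamma$ scores every truth at least 1 above each of its alternatives. For $0<\epsilon\le1/2$, one can find $T=\lceil7\ln(1/\epsilon)\rceil$ weight vectors in

$$O\big(k\,\ln(2+R\Gamma)\,\ln(1/\epsilon)\big)$$

passes such that a strict majority of them decode to the truth on all but an $\epsilon$ fraction of the sentences.

*Proof:* Replace $\mathrm{Bl}$ by the indicator of the truth and set $\lambda=1/(8\Gamma^2)$. Then $Q^*\le1/8$ for every weighting of the sentences. Theorem 1 with accuracy $1/8$ gives weighted error at most $1/4$ in $O(k\ln(2+R\Gamma))$ passes.

Run the algorithm $T$ times. In each run, weight a sentence in proportion to $3^j$, where $j$ is the number of earlier outputs that decode it wrongly. The sum of the numbers $3^j$ grows by a factor of at most $3/2$ per run. A sentence with at least $T/2$ errors contributes at least $3^{T/2}$ to the final sum. The fraction of such sentences is therefore at most $(\sqrt3/2)^T\le\epsilon$. ∎

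## V. Lower Bound on the Number of Passes

The lower bound holds for a much more generous protocol than the one in Table I. A *$P$-parallel algorithm* may use randomness and unlimited computation, and it is told the subspaces $\mathcal U_i$. In each pass it submits up to $P$ weight vectors for each distinct sentence. These vectors may differ between sentences, but repeated copies of one sentence are decoded together. For each vector, the algorithm receives the $P$ highest-scoring alternatives with their features and BLEU scores.

In the instances below, $K=1$ and all alternatives have BLEU score 0. Each answer therefore determines both the ordinary decoder output and a loss-augmented output.

*Theorem 2:* There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\epsilon\le c_0$, and let $P\ge1$ and $k\ge C_0\ln^2(kP/\epsilon)$ be integers. There are a value $\lambda$ and a distribution over training sets such that:

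1. Every $k_i$ is at most $k$, and $N$, $M$, $R$, $1/\lambda$ and $|V(S_i)|$ are at most $(kP/\epsilon)^{C_0}$.
2. Some $w$ with $\lambda\|w\|^2\le\epsilon$ scores every truth at least 1 above each of its alternatives. In particular, $Q^*\le\epsilon$.
3. Every $P$-parallel algorithm that makes fewer than
$$\frac{c_0\,k}{\epsilon\,\ln^2(kP/\epsilon)}$$
passes returns, with probability at least $0.99$, a vector with $E(w)>2\epsilon$ and $Q(w)>1/4$.

For $P$ polynomial in $k/\epsilon$, Theorem 1 solves these instances in $O((k/\epsilon)\ln(k/\epsilon))$ passes. The two bounds thus agree up to a factor $O(\ln^3(k/\epsilon))$.

Theorem 2 also gives two separations. First, its instances satisfy the hypothesis of Corollary 1. On them, a vote reaches error $\epsilon$ in $O(k\ln^2(k/\epsilon))$ passes, whereas a single weight vector needs $\tilde\Omega(k/\epsilon)$. (The proof bounds the error rate itself, without the regularizer.)

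Second, take $P=1$ and $k=\Theta(\ln^2(1/\epsilon))$. Minimizing $Q$ to accuracy $1/8$ then takes $N^{\Omega(1)}$ passes. On the same data, Table I reaches $E(w)\le Q^*+1/8$ in $O(\ln^3N)$ passes.

In the construction, a weight vector is a flow through a layered graph, and a good weight vector must follow a secret path. Each step of the path can be seen only by a query that identifies the preceding node. The obstacle is convexity: a little flow on wrong paths creates slack, which permits more wrong flow at the next level. If this leak could double at each level, only logarithmically many levels would matter. We use tests with heavy-tailed coefficients, for which increasing the leak by a factor $1+x$ violates about an $x$ fraction of that level's tests, up to a logarithm. Slow and sudden departures from the path are then equally expensive.

## VI. Comparison and Future Work

The bound of [1] and the bounds for cutting plane training of structured SVMs [4], [5] are at least linear in $1/\lambda$ and use loss-augmented decoding. Smoothing gives a rate of order $1/\sqrt{\lambda\epsilon}$, but it requires marginal inference [6]. Block-coordinate Frank–Wolfe [7] needs few calls per sentence on a large corpus. However, it changes the weights after every call, so a sweep over the data consists of $N$ adaptive rounds. Theorem 2 does not limit the number of such sequential sweeps.

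Volume-based cutting plane methods [8] need $\tilde O(M)$ passes. Adding one cut per block in each iteration is a classical device [9], and Ye [10] gives a complexity bound for multiple cuts that depends on the total dimension. Theorem 1 improves on these bounds when $k$ is small compared with $\epsilon M$ and regularization is weak.

The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [11]. They minimize a sum of convex functions, each depending on $k_i$ known coordinates, with $\tilde O(\sum_ik_i)$ subgradient calls. The idea of keeping one convex body per summand and charging oracle calls to its volume is theirs. Their calls are made one at a time, and the interior point alternative that they discuss takes $\tilde O(\sqrt{N\bar k})$ iterations. For the goal in Eq. 4, Theorem 1 makes the number of rounds independent of $N$, and it needs neither subgradients nor known supports.

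For sums of submodular functions on $k$ elements each, Axiotis et al. [12] reach high accuracy in $\tilde O(k^2)$ iterations. Theorem 2 excludes such a bound for general convex summands. We know of no earlier bound on passes that is independent of both $M$ and $N$ and logarithmic in $1/\lambda$, nor of a matching lower bound.

Several ingredients come from elsewhere. Inscribed ellipsoids, and the comparison of two ellipsoids through a third one in their convex hull, go back to Tarasov, Khachiyan and Erlikh [8]. The cost and constraints in Eq. 5 resemble confidence-weighted learning [13], which keeps a single covariance matrix. The level constraint follows [14]. Comparing the loss of ordinary predictions with the surrogate loss of a reference vector is familiar from [15]. The simulation argument in the Appendix is standard for parallel lower bounds [16], [17], and reciprocals of pairwise independent uniform variables are used in precision sampling [18].

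The results are worst-case statements about training loss. The algorithm has not been tested on translation data, and its bound is far too large to account numerically for the 30 passes in [1]. The hard instances use real-valued features, and it is open whether sparse binary features allow a better dependence on $\epsilon$. It would also be useful to replace Eq. 5 by a cheap stochastic update with the same guarantee.

## Appendix

This appendix proves Theorem 2.

### A. The Training Set

**Parameters.** By Bertrand's postulate, choose primes $p$ and $q$ with

$$kP/\epsilon\le p\le 4kP/\epsilon,\qquad n=p^8,\qquad n^2p\le q\le2n^2p.$$

Put

$$\Lambda=\lceil1+\ln q\rceil,\quad d=\lceil16\ln n\rceil,\quad\kappa=\Big\lfloor\frac k{\Lambda(2d+2)}\Big\rfloor,\quad G=\Big\lfloor\frac1{5120\,\epsilon}\Big\rfloor,\quad H=G\kappa .$$

For suitable $c_0$ and $C_0$, we have $\kappa,G\ge1$, $p\ge5120$, and $H\ge c_0k/(\epsilon\ln^2(kP/\epsilon))$. Moreover,

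$$\kappa\Lambda<p,\qquad P\Lambda H\le PkG\le p/5120. \tag{9}$$

**Nodes.** The $n$ nodes are the polynomials of degree less than 8 over $\mathbb F_p$. Give each node $a$ a word $u(a)\in\{0,1\}^d$ so that the relative Hamming distance $\rho(a,b)$ between the words of distinct nodes is at least $1/4$. Such words exist, since a random pair fails with probability at most $e^{-d/8}\le n^{-2}$.

Fix a node $a_1$. The *secret* consists of independent uniform nodes $a_2,\dots,a_{H+1}$. The *path edge* of level $t$ is $(a_t,a_{t+1})$.

**Weight vectors.** A *flow* is a real array $f=(f^t_{ab})$, indexed by levels $t=1,\dots,H$ and ordered pairs of nodes, such that

$$f^1_{ab}=0\ \ (a\ne a_1),\qquad\sum_af^t_{ab}=\sum_{b'}f^{t+1}_{bb'}\ \ (t<H,\ \text{all } b).$$

Entries may be negative. The total $m(f)=\sum_{a,b}f^t_{ab}$ does not depend on $t$. Identify the linear space of flows isometrically with $\mathbb R^M$. A weight vector is then a flow, and a feature vector is a linear functional on flows.

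**Tests.** A *test* is a set of linear functionals. A flow *fails* the test if $h(f)+m(f)/4\le0$ for some functional $h$ in it. Each level $t$ has two types of test.

A *sign test* has a seed $(\alpha,\beta)\in\mathbb F_q^2$. Label the $n^2$ edges by distinct elements $e\in\mathbb F_q$, and put

$$U_e=1+((\alpha e+\beta)\bmod q),\qquad c_e=\frac q{U_e}\,\mathbf 1[U_e\le q/2].$$

The only functional of this test is $\sum_ec_ef^t_e$.

A *path test* has a seed $(\iota,\alpha,\beta)\in\mathbb F_p^3$. Put

$$U_a=1+((\alpha\,a(\iota)+\beta)\bmod p),\qquad c_a=p/U_a.$$

For $1\le j\le d$ and $v\in\{0,1\}$, this test contains the functionals

$$y_{j,v}=\sum_{a,b:\,u_j(a)=v}c_af^t_{ab},\qquad y'_{j,v}=\sum_{a,b:\,u_j(b)=v}c_af^t_{ab}.$$

It also contains one *hidden* functional,

$$h^*=\frac17\sum_{a,b}c_a\big(8\rho(a,a_t)-\rho(b,a_{t+1})\big)f^t_{ab}. \tag{10}$$

All functionals other than the hidden ones are called *public*. They do not depend on the secret. For a node $x$, write

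$$Y(x)=\frac1d\sum_jy_{j,1-u_j(x)},\qquad Y'(x)=\frac1d\sum_jy'_{j,1-u_j(x)}.$$

Then $7h^*=8Y(a_t)-Y'(a_{t+1})$. All the sums $y_{j,0}+y_{j,1}$ and $y'_{j,0}+y'_{j,1}$ are equal. Hence a path test spans at most $2d+1$ dimensions, and its span does not depend on the secret.

**Sentences.** Split the levels into $G$ groups of size $\kappa$. Each of the $2G$ pairs of a group and a test type defines a *class* of sentences. A sentence of the class has slots $j=1,\dots,\kappa\Lambda$, with $\Lambda$ slots assigned to each level of the group.

The class has one sentence for every pair of seeds $(\omega,\omega')$. Its slot $j$ holds the test of the assigned level with seed $\omega+j\omega'$. Since $\kappa\Lambda<p\le q$, the seeds in a uniformly chosen sentence of the class are uniform and pairwise independent.

Repeat each path sentence $q^4$ times and each sign sentence $p^6$ times. All classes then have the same size, and $N=2Gp^6q^4$.

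Each sentence has one truth, with model score 0 and BLEU score 1. Its alternatives have BLEU score 0 and are as follows:

- one public alternative with model score $-m(f)$;
- for each functional $h$ in each of its tests, an alternative with model score $-N\big(h(f)+m(f)/8\big)$, which is public or hidden as $h$ is.

Every public alternative is present in $P$ copies. Ties are broken by a fixed order, with public alternatives first, hidden alternatives next, and the truth last.

**Claims 1 and 2.** The local dimension is at most $\kappa\Lambda(2d+1)+1\le k$, and the subspaces $\mathcal U_i$ do not depend on the secret. Let $f^\circ$ be the unit flow along the secret path. Every test functional is nonnegative at $f^\circ$, so every alternative scores at most $-1$ under $w=8f^\circ$. Set $\lambda=\epsilon/(64H)$. This proves claim 2. All sizes and coefficients are polynomial in $p$, which proves claim 1.

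### B. Hidden Alternatives Are Hard to See

*Lemma 3:* Fix a flow $f$, a level $t$ and the seed of a path test. There is a set of at most one node, determined by these data alone, with the following property. If $a_t$ is not in this set, then $h^*(f)$ is at least the smallest value of a public functional of the test.

*Proof:* Let $y_0$ be that smallest value, and let $s\ge2y_0$ be the common value of the sums $y_{j,0}+y_{j,1}$ and $y'_{j,0}+y'_{j,1}$. Then $Y'(x)\le s-y_0$ for every $x$.

The words of distinct nodes $x,x'$ differ in at least a quarter of the positions. Therefore

$$Y(x)+Y(x')\ge2y_0+(s-2y_0)/4.$$

So at most one node $x$ has $Y(x)<y_0+(s-2y_0)/8$. If $a_t$ is not this node, then

$$7h^*\ge8y_0+(s-2y_0)-(s-y_0)=7y_0.\qquad∎$$

### C. A Good Flow Reveals the Path

In this subsection, fix the secret and a flow with $m(f)=1$. Assume that at most a $2\epsilon$ fraction of the sentences contain a failed test. Let $\delta_t$ be the fraction of sign tests of level $t$ that fail, and let $\delta'_t$ be the corresponding fraction of path tests.

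*Lemma 4:* $\Lambda\sum_t(\delta_t+\delta'_t)\le1/640$.

*Proof:* Let $X$ count the failed tests in a random sentence of one class, and let $\mu=\mathbb EX$. Pairwise independence gives $\mathbb EX^2\le\mu+\mu^2$, so $\Pr[X>0]\ge\mu/(1+\mu)$.

These probabilities sum to at most $4G\epsilon\le1/1280$ over the $2G$ classes. Thus every $\mu$ is at most 1, and the sum of the $\mu$ is at most $1/640$. This sum equals $\Lambda\sum_t(\delta_t+\delta'_t)$. ∎

Now consider the edges of level $t$ other than the path edge. Define:

- $\pi_t$, the sum of their positive entries;
- $\nu_t$, the sum of the absolute values of their negative entries;
- $W_t\le\pi_t$, the sum of the positive entries on those edges that leave $a_t$.

Put $\theta_t=\Lambda(4\pi_t+1)$. The level index is dropped from $f$, $\pi$, $\nu$, $W$ and $\theta$ in the next two proofs.

*Lemma 5:* $\nu_t\le\theta_t(8\delta_t+1/p)$.

*Proof:* For a random sign seed, the $U_e$ are pairwise independent and uniform on $\{1,\dots,q\}$. In particular, $\mathbb Ec_e\le\Lambda$.

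Let $x=\min(\nu/\theta,1/8)$. For the negative off-path edges, choose numbers $0\le x_e\le|f_e|/\theta$ with sum $x$. The event $\mathcal A_e=\{U_e\le qx_e\}$ has probability between $x_e-1/q$ and $x_e$. On this event, $c_ef_e\le-\theta$.

Condition on an event $\mathcal A_e$ of positive probability. Then:

- the path edge has a nonzero coefficient with probability at most $1/2$;
- the positive off-path edges contribute more than $4\Lambda\pi$ with probability at most $1/4$, by Markov's inequality;
- some other $\mathcal A_{e'}$ occurs with probability at most $1/8$.

With conditional probability at least $1/8$, none of these happens. The functional is then at most $4\Lambda\pi-\theta=-\Lambda$, so the test fails.

These failure events are disjoint for different $e$. Hence $\delta_t\ge(x-n^2/q)/8$, which gives $x\le8\delta_t+1/p$. By Lemma 4, this is less than $1/8$, and so $x=\nu/\theta$. ∎

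*Lemma 6:* $W_t\le4\nu_t+16\theta_t(2\delta'_t+1/p)$.

*Proof:* For a random path seed, $U_{a_t}$ is uniform and independent of $(\iota,\alpha)$. Fix $a\ne a_t$. We have $a(\iota)=a_t(\iota)$ with probability at most $7/p$, and always $c_a\le p$. For every other $\iota$, the variable $U_a$ is uniform given $U_{a_t}$. Hence

$$\mathbb E[c_a\mid U_{a_t}]\le7+1+\ln p\le\Lambda.$$

In Eq. 10, the factor $8\rho(a,a_t)-\rho(b,a_{t+1})$ lies in $[1,8]$ when $a\ne a_t$. It is zero on the path edge, and it lies in $[-1,-1/4]$ on the other edges that leave $a_t$. Therefore

$$7h^*\le-c_{a_t}(W/4-\nu)+8\sum_{a\ne a_t}c_a\sum_b(f_{ab})_+.$$

Given $U_{a_t}$, the last term is at most $16\Lambda\pi$ with probability at least $1/2$.

Put $x=(W/4-\nu)/(4\theta)$, and note that $x<1$. The claim is immediate if $x\le0$. Otherwise, the event $U_{a_t}\le px$ has probability at least $x-1/p$, and it makes the first term at most $-4\theta$.

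So with probability at least $(x-1/p)/2$, we have $7h^*\le-4\Lambda$ and the test fails. This gives $x\le2\delta'_t+1/p$, which is the claim. ∎

*Lemma 7:* The unique largest entry of $f^H$ is on the edge $(a_H,a_{H+1})$.

*Proof:* The path edge of level $t$ carries $1-\pi_t+\nu_t$. So the flow out of $a_t$ at level $t$ is at most $1-\pi_t+\nu_t+W_t$.

For $t\ge2$, this equals the flow into $a_t$ at level $t-1$, which is at least $1-\pi_{t-1}$. For $t=1$ it equals 1, and we set $\pi_0=0$. By Lemmas 5 and 6,

$$\pi_t-\pi_{t-1}\le\nu_t+W_t\le(4\pi_t+1)\,\Lambda\Big(40(\delta_t+\delta'_t)+\frac{21}p\Big).$$

Let $\pi^*=\max_t\pi_t$. Summing over levels and using Lemma 4 and Eq. 9 gives

$$\pi^*\le(4\pi^*+1)\Big(\frac{40}{640}+\frac{21}{5120}\Big)\le\frac{4\pi^*+1}8.$$

Thus $\pi^*\le1/4$. At level $H$, the path edge carries at least $3/4$, and every other edge carries at most $1/4$. ∎

### D. Proof of Theorem 2

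It remains to prove claim 3. Call a flow $f$ *successful* if it decodes at most a $2\epsilon$ fraction of the sentences wrongly, or if $Q(f)\le1/4$. Every flow with $E(f)\le2\epsilon$ is successful.

*A successful flow determines $a_{H+1}$.* If $m(f)\le0$, every sentence is decoded wrongly and $Q(f)\ge1$. So a successful flow has $m(f)>0$.

A sentence with a failed test then has an alternative of score at least $Nm(f)/8>0$, and is decoded wrongly. Under the first condition for success, at most a $2\epsilon$ fraction of the sentences therefore contain a failed test.

Under the second condition, $\Phi_i(f)\ge(1-m(f))_+^2$ for all $i$ forces $m(f)\ge1/2$. One failed test would then give $Q(f)\ge(N/16)^2/N>1/4$. So no sentence contains a failed test.

In both cases Lemma 7 applies to $f/m(f)$, and the largest entry of $f^H$ identifies $a_{H+1}$.

*Fewer than $H$ passes do not reveal $a_{H+1}$.* Fix the random bits of an algorithm that makes at most $H-1$ passes, and tell it the whole construction except the secret. Consider a simulated run in which, during pass $\ell$, the hidden alternatives of all levels $t>\ell$ are deleted.

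By induction, the queries of simulated pass $\ell$ depend only on $a_1,\dots,a_\ell$, and its answers depend only on $a_1,\dots,a_{\ell+1}$. The simulated output is therefore independent of $a_{H+1}$. It is successful with probability at most $1/n$.

Now take a query of simulated pass $\ell$ and a path test of level $t>\ell$ in the queried sentence. The query is independent of $a_t$. By Lemma 3, with probability at least $1-1/n$, the hidden alternative of this test ranks below all $P$ copies of some public alternative. In that case it does not belong to the true $P$-best list. If this holds for all such pairs of a query and a test, then the simulated and real runs coincide.

There are at most $Gp^6$ distinct path sentences, each with $\kappa\Lambda$ tests. By Eq. 9, the number of pairs is at most

$$H\cdot P\cdot Gp^6\cdot\kappa\Lambda=p^6(PH)(\Lambda H)\le n/5120^2.$$

So the real output is successful with probability at most $5120^{-2}+1/n<0.01$. Averaging over the random bits of the algorithm completes the proof. ∎
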